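# Nearest-Neighbor LLM Routing on Its Own Logs: Collapse on the Line, Stability in Every Higher Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free LLM routers estimate performance and cost from a fixed number $k$ of similar past queries. It is natural to grow this history from served traffic, but a served query reveals the outcome of only the chosen LLM. Since $k$ is fixed, unlucky estimates keep appearing, and each one suppresses the data that would correct it. We ask whether such a router survives its own logs, and show that the answer depends on the embedding dimension. In dimension one it can collapse: for every $k$ and every size of the initial history, an LLM that is best everywhere receives a vanishing share of the traffic. In every dimension $m\ge2$ it is stable: $k$ records in one small ball let an LLM win a whole connected region on which it is best, up to a long-run share $e^{-\Omega(k)}$. The rest of the initial history may be arbitrarily wrong. The stability theorem holds for search with distances rounded to any relative precision, uses no exploration, and gives a bound that does not depend on $m$. Its proof is a percolation argument across length scales.

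## 1 Introduction

Wu and Silwal [1] route queries among $M$ budgeted LLMs without training a predictor. Their router, PORT, uses approximate nearest neighbor search (ANNS) to retrieve $k$ historical queries, with $k=5$ by default. It averages their performance and cost, and picks the LLM maximizing $\alpha\hat d_i-\gamma_i\hat g_i$, where the weights $\gamma$ are optimized once. The authors point out that a provider could maintain and expand the history from the queries it serves. Their analysis and experiments, however, use a fixed history in which each query is labeled by all $M$ LLMs.

A history collected in service behaves differently. An overestimated LLM gets used, so its estimate is corrected. An underestimated LLM does not get used, so its estimate persists. More traffic does not average the errors away, because each estimate still rests on only $k$ records. It moves the errors to finer length scales. If every scale permanently removed even a tiny fraction of the best LLM's territory, nothing would remain in the limit.

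We show that this loss occurs on a line, where two bad records can seal off the interval between them. In two or more dimensions, good records spread around such obstacles fast enough to keep pace with the shrinking scale.

Our main contributions are:

1. **Stability in dimension $m\ge2$.** With $k$ fixed and no exploration, the long-run misrouted share is exponentially small in $k$ (Theorem 1).
2. **A minimal requirement on the history.** One ball with $k$ genuine records of one LLM suffices for a connected region of any size or shape.
3. **No dependence on the dimension.** The required $k$ has the same dependence on $M$ as when every query is labeled by every LLM.
4. **Collapse in dimension one.** Under the same assumptions, the conclusion can fail completely for $m=1$, whatever $k$ is (Theorem 2).

### 1.1 Background and Formal Problem Setup

**Learning without exploration.** A router that learns from its own log is a greedy contextual bandit policy. Existing guarantees for nearest-neighbor bandits use random exploration or confidence bonuses, together with a growing number of neighbors [2, 3, 4]. Greedy policies are known to succeed for linear rewards with diverse contexts [5, 6]. For discretized Lipschitz rewards, Slivkins, Xu and Zuo [7] show that greedy least squares fails on almost all instances, and suggest that success needs parametric structure. To our knowledge, no guarantee was known for greedy nearest-neighbor policies with fixed $k$. Appendix B discusses further related work.

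**Problem Definition.** Queries $t=1,2,\dots$ are i.i.d. Query $t$ has an embedding $X_t\in\mathbb R^m$ with law $\mu$. For each of $M\ge2$ LLMs it has a random performance $d_{lt}$ and cost $g_{lt}\ge0$. Given $\alpha>0$ and weights $\gamma\ge0$, define the *score* and its mean by
$$s_{lt}=\alpha d_{lt}-\gamma_lg_{lt},\qquad f_l(x)=\mathbb E[s_{lt}\mid X_t=x].$$
The router sees $X_t$, chooses an LLM $I_t$, and observes only that LLM's outcome. Declining a query can be modeled as an LLM with score zero.

A *record* of LLM $l$ is a pair $(x,s)$ of an embedding and a score, and its *noise* is $s-f_l(x)$. Each LLM starts with a finite list of at least $k$ records. Their embeddings and order are fixed, and their scores are independent of the queries to come. A fixed subset of each list is *genuine*: these scores are independent and have the correct conditional laws. The other initial scores are arbitrary.

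**We study the following question.** If $k$ stays fixed as the volume grows, what share of the queries goes to the LLM with the largest mean score?

## 2 Methodology

### 2.1 Estimation with Rounded Distances

Fix a precision $\eta\in(0,1/2]$ and put $c=1+\eta$. Given a query at $y$, round its distance to each record up to an integer power of $c$, leaving zero unchanged. Rank the records of LLM $l$ by rounded distance, with older records first among ties, and retrieve the first $k$. This is a $(1+\eta)$-approximate search. We write $\eta=0$ for exact search.

Let $\hat s_l(y,t)$ be the mean score of the records retrieved after $t$ queries, and let $r_l(y,t)$ be their largest rounded distance. Balls $B(y,r)$ are closed. We often use two facts:

- If $B(y,r)$ holds $k$ records of $l$, then $r_l(y,t)\le1.5r$.
- A record more than $1.5$ times as far away as another is ranked after it.

### 2.2 Online Routing from the Router's Own Log

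**Algorithm 1: Self-logging router.** For $t=1,2,\dots$:

1. Compute $\hat s_l(X_t,t-1)$ for every $l\in[M]$.
2. Route the query to the maximizer $I_t$, taking the lowest index among ties.
3. Append $(X_t,s_{I_tt})$ to the records of LLM $I_t$.

This is the second stage of PORT, with the history updated from served traffic.

## 3 Theoretical Guarantees

We state the two main theorems first. Assumption 1 and the definition of a seed follow them.

**Theorem 1 (Stability).** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\eta\in(0,1/2]$. Suppose that $U$ and LLM $i$ satisfy Assumption 1, and that $U$ contains a seed. Then Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\,\#\{t\le T:X_t\in U,\ I_t\ne i\}\ \le\ \varepsilon_k:=\Big(\frac{kM\kappa}{\eta}\Big)^{C}\exp\Big(-\frac{k\Delta^2}{C\sigma^2}\Big).$$

**Theorem 2 (Collapse).** *Let $\mu$ be uniform on $(0,1)$, and let $M=2$, $k\ge1$ and $\eta\in[0,1/2]$. Let every score of LLM 2, including its initial scores, be zero. Let the score of LLM 1 be independent of the embedding. Suppose it has a maximum $\bar s>0$, attained with positive probability, and falls below $-(k-1)\bar s$ with positive probability. Then, for every initial history with scores at most $\bar s$,*
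$$\lim_{T\to\infty}\frac1T\,\mathbb E\,\#\{t\le T:I_t=1\}=0.$$

Our regularity assumption concerns mean scores. Unlike Assumption 1 of [1], it allows nearly identical queries to have very different outcomes.

**Assumption 1.** The set $U\subseteq\mathbb R^m$ is open and connected, and $0<\Delta\le\sigma$. On $U$:

- $\mu$ has a density with values in $[\rho/\kappa,\rho]$, for some $\rho>0$ and $\kappa\ge1$;
- every $f_l$ is continuous, and $f_i>f_l+\Delta$ for every *rival* $l\ne i$;
- $\mathbb E[e^{\lambda(s_{lt}-f_l(x))}\mid X_t=x]\le e^{\lambda^2\sigma^2/2}$ for all $l$ and all $|\lambda|\le1/\sigma$.

**Definition 1 (Seed).** A ball $B\subseteq U$ is *safe* if $\inf_Bf_i>\sup_Bf_l+\Delta$ for every rival $l$, and every initial record of LLM $i$ in $B$ is genuine. A *seed* is a ball $B(z,r_0)$ that holds at least $k$ initial records of LLM $i$ and for which $B(z,20r_0)$ is safe.

Theorem 1 rests on four lemmas, proved in Appendix A. Put
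$$p=\exp\big(-k\Delta^2/(32\sigma^2)\big),\qquad Z=kM\kappa/\eta.$$
The router reads only one score per query, so the law of the process depends only on each LLM's own conditional score law. We may therefore take the $M$ scores of a query to be independent given its embedding. Let $\mathcal G_l$ be the $\sigma$-field generated by all $X_t$ and all $s_{l't}$ with $l'\ne l$, whether observed or not.

The first difficulty is that the locations of records depend on earlier noise. Rounding handles this. If $r_l(y,t)=r>0$, the retrieved set consists of the oldest records in each of two fixed sets,
$$B(y,r/c)\qquad\text{and}\qquad B(y,r)\setminus B(y,r/c).$$
Call $(y,r)$ *noisy for $l$* if, in one of these sets and for some $j\le k$, the first $j$ records of $l$ ever logged there have total noise above $k\Delta/4$ in absolute value. If $(y,r)$ is not noisy, then at every time with $r_l(y,t)=r$, the retrieved records have mean noise in $[-\Delta/2,\Delta/2]$.

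**Lemma 3 (Noise).** *Let $(y_1,r_1),\dots,(y_u,r_u)$ be $\mathcal G_l$-measurable. Suppose the balls $B(y_v,r_v)\subseteq U$ are disjoint, and all initial records of $l$ in them are genuine. Given $\mathcal G_l$, all $u$ pairs are noisy for $l$ with probability at most $(4p)^u$.*

Since $p$ is a constant, any fixed route through unboundedly many scales may be blocked. We use a corridor of many routes, widest in the middle. For an integer $N$, let
$$\ell_a=\big\lfloor\sqrt{\min(a,N-a)}\big\rfloor.$$
A *site* is an integer pair $(a,b)$ with $0\le a\le N$ and $|b|\le\ell_a$, and $a$ is its *row*. A *crossing* is a sequence of sites $(a,b_a)_{a=0}^N$ with $|b_a-b_{a-1}|\le1$.

**Lemma 4 (Crossing).** *Suppose sites are closed at random, and every set $S$ of sites is entirely closed with probability at most $\pi^{|S|}$. Then a crossing with no closed site exists with probability at least $1-72\sqrt\pi$.*

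The next lemma places the corridor in $U$, running from the seed to a tiny neighborhood of a target $x$. It is the only step that needs $m\ge2$.

**Lemma 5 (Corridor).** *Let $x\in U$ differ from $z$ and from the embeddings of all initial records. For every large $N$, there are scales $r_0/2=h_0\ge\dots\ge h_N$ and points $y_{a,b}$, with $y_{0,0}=z$ and $y_{N,0}=x$, such that:*

1. *Each halo $B(y_{a,b},20h_a)$ is safe.*
2. *If $|b-b'|\le1$, then $B(y_{a-1,b},2h_{a-1})\subseteq B(y_{a,b'},10h_a)$.*
3. *Every set $S$ of sites contains at least $|S|/C_0$ sites with disjoint halos, where $C_0$ is an absolute constant.*
4. *$h_a\ge h_N2^{\sqrt{(N-a)/2}-1}$ for all $a$. The final scale $h_N$ changes by a factor of at most $2$ when $N$ increases by one.*

The remaining difficulty is that rivals have records at much finer scales, and their overestimates could block the corridor. We bypass them with *bursts*: isolated clusters of $kM$ queries on which no rival is unusually lucky. This shows that LLM $i$ keeps its records within a constant multiple of the spacing between queries.

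Let $V(r)=\rho\operatorname{vol}(B(0,r))$, and define $\delta_t$ by $V(5\delta_t)=1/(2t)$.

**Lemma 6 (Coverage).** *There is $K$, with $10kM\kappa/p\le K\le\exp(Z^{O(1)})$, such that every $x$ as in Lemma 5 satisfies*
$$\limsup_{t\to\infty}\Pr[r_i(x,t)>6K\delta_t]\le Z^{O(1)}p^{\Omega(1)}.$$
*The implied constants are absolute.*

Theorem 1 follows from Lemmas 3 and 6. To express it in terms of budgets, consider the *informed router*, which picks $\arg\max_lf_l(X_t)$. Let $v^*$ be its expected performance per query, and $b_l^*$ its expected spending on LLM $l$ per query.

**Corollary 7 (Budgets).** *Let all performances and costs lie in $[0,1]$. Suppose $U_1,\dots,U_J$ satisfy the hypotheses of Theorem 1, each for its own LLM, with common $\Delta,\sigma,\kappa$. Put $\theta=1-\mu(\bigcup_jU_j)+J\varepsilon_k$. Over $T$ queries:*

1. *No online router with expected spending at most $b_l^*T$ on each LLM has expected performance above $v^*T$.*
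2. *Algorithm 1 has expected performance at least $(v^*-\theta-o(1))T$. Its expected spending exceeds these budgets by at most $(\theta+o(1))T$ in total.*

## 4 An Example

Take $\alpha=1$ and $\gamma_1=\gamma_2=1/4$. LLM 1 always has performance $1$, and its cost is $j\ge1$ with probability $2^{-j}$. LLM 2 has performance $1/4$ and cost $1$. Then $f_1=1/2$ and $f_2=0$, so LLM 1 is better on every query. Let embeddings be uniform on $(0,1)^m$, and fix $\eta\in(0,1/2]$. Start from a genuine history with at least $k$ records of LLM 1 near the center.

Assumption 1 holds for every $m$, with $\Delta=1/4$, $\kappa=1$ and an absolute constant $\sigma$. The score of LLM 1 also meets the conditions of Theorem 2 for every $k$.

| Embedding dimension | Long-run share of LLM 1 |
|---|---|
| $m=1$ | $0$, for every $k$ |
| $m\ge2$ | at least $1-e^{-\Omega(k)}$ for large $k$, uniformly in $m$ |

## 5 Limitations & Conclusion

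**Limitations.** Both theorems are asymptotic in $T$, and we report no experiments. The constant $C$ is far too large to give a useful bound at $k=5$. The time needed to reach the bound depends on the dimension and the shape of $U$. Theorem 1 covers the search rule of Section 2.1 at every positive precision. We have not proved it for exact search or for an arbitrary ANNS index. Finally, Algorithm 1 takes the weights as given and does not stop when a budget is exhausted.

**Conclusion.** A nearest-neighbor router with fixed $k$ can maintain its own history indefinitely without exploring. What protects it is the geometry of the embedding space. On a line, rare failures can be permanent and accumulate until the best LLM is shut out. With a second dimension, good records spread around them.

## A Theoretical Proofs

### A.1 Discussion of the Assumptions

**The number of neighbors.** Theorem 1 gives a misrouted share of at most $\varepsilon$ once
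$$k\ge C'\,\frac{\sigma^2}{\Delta^2}\log\frac{M\kappa\sigma}{\eta\Delta\varepsilon},$$
for an absolute constant $C'$. For comparison, suppose every query is labeled by all LLMs, with independent Gaussian noise and $M-1$ rivals at gap $2\Delta$. The estimates are then independent Gaussians of variance $\sigma^2/k$, and a small error rate already requires $k=\Omega(\sigma^2\Delta^{-2}\log M)$.

**The seed.** Some initial evidence is necessary. If a rival always scores zero and every initial score of LLM $i$ is negative, then LLM $i$ is never used.

**Changing weights.** The proof uses only two properties of the routing decision. It depends only on what has been observed, and it picks a rival $l$ only if $\hat s_l\ge\hat s_i$. Records may therefore store $(d,g)$, with each weight re-optimized arbitrarily within an interval $[\gamma_l^-,\gamma_l^+]$. Since costs are nonnegative, Theorem 1 still holds if its hypotheses hold for the weights $\gamma_i^+$ and $\gamma_l^-$, $l\ne i$.

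**Conventions.** We have $Z\ge4$ and $p\ge e^{-k}$. We assume $k\Delta^2\ge16\sigma^2$, since otherwise Lemma 6 and Theorem 1 are trivial. We use the following consequence of Definition 1.

> **Comparison.** Suppose the records retrieved for $i$ and for a rival $l$ lie in one safe ball. If their mean noises are at least $-\Delta/2$ and at most $\Delta/2$ respectively, then $l$ does not get the query.

### A.2 Proof of Lemma 3

For each $v\le u$, choose one of the two sets attached to $(y_v,r_v)$, call it $A_v$, and choose a sign. There are $4^u$ choices, so it suffices to bound the probability for each choice by $p^u$.

Condition on $\mathcal G_l$. Reveal the genuine initial scores of $l$ in order of age, then the rest of the initial history, and then $s_{l1},s_{l2},\dots$. Let $S_v$ be the signed total noise of the records of $l$ revealed so far in $A_v$, and let $n_v$ be their number. Freeze $(S_v,n_v)$ as soon as $n_v=k$ or $S_v>k\Delta/4$.

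Whether the next score enters $S_v$ is known before that score is revealed, and it enters at most one of the sums. Put $\lambda=\Delta/(4\sigma^2)\le1/\sigma$. By Assumption 1,
$$\prod_{v\le u}\exp\big(\lambda S_v-n_v\lambda^2\sigma^2/2\big)$$
is a nonnegative supermartingale starting at $1$. If every sum exceeds $k\Delta/4$, the product reaches at least
$$\exp\big(u(\lambda k\Delta/4-k\lambda^2\sigma^2/2)\big)=p^{-u}.$$
By Ville's maximal inequality, this has probability at most $p^u$. ∎

### A.3 Proof of Lemma 4

We adapt the path-counting argument for Lipschitz percolation [8]. Assume $3\sqrt\pi\le1/2$, as the claim is otherwise trivial. On $\{0,\dots,N\}\times\mathbb Z$, allow two kinds of moves:

- up, from $(a,b)$ to $(a,b+1)$, only if $(a,b)$ is a closed site;
- down, from $(a,b)$ to $(a\pm1,b-1)$, always.

Let $F(a)$ be the greatest height reachable in row $a$ from any of the starting points $(a',-\ell_{a'})$. It is finite, because there are finitely many sites. By construction, $F(a)\ge-\ell_a$ and $|F(a)-F(a-1)|\le1$, and $(a,F(a))$ is not a closed site. If $F(a)\le\ell_a$ for all $a$, then $F$ is the required crossing.

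Otherwise, a self-avoiding sequence of moves leads from some $(a,-\ell_a)$ to a positive height. It has $j\ge\ell_a+1$ moves. More than half of them go up, and these start from distinct closed sites. There are at most $3^j$ sequences of length $j$ from each start, so the probability is at most
$$\sum_a\sum_{j>\ell_a}(3\sqrt\pi)^j\le6\sqrt\pi\sum_a2^{-\ell_a}\le6\sqrt\pi\sum_{\ell\ge0}2(2\ell+1)2^{-\ell}=72\sqrt\pi.\qquad∎$$

### A.4 Proof of Lemma 5

**A ribbon from $z$ to $x$.** Take a straight segment of length $20h_0$ that starts at $z$ and misses $x$. It lies inside the safe ball $B(z,40h_0)$. Since $m\ge2$, deleting this segment and finitely many points leaves $U$ connected. The segment therefore extends to a smooth simple unit-speed arc $\Gamma:[0,L]\to U$ that ends at $x$ and avoids the non-genuine records of $i$. Note that $L\ge20h_0$.

Choose a smooth unit normal field $\nu$ along $\Gamma$, constant on the segment, and put
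$$\Psi(u,v)=\Gamma(u)+v\nu(u).$$
The map $\Psi$ is an isometry on $\{u\le20h_0\}$. Its differential is an isometry along $v=0$, and every point of the arc is the center of a safe ball. By compactness, there is $\omega>0$ such that all $P,P'$ in the strip $|v|\le\omega$ satisfy
$$\min\{|P-P'|/2,\ \omega\}\le|\Psi(P)-\Psi(P')|\le2|P-P'|,\tag{1}$$
and $B(\Psi(P),\omega)$ is safe.

**The scales.** The scale shrinks, pauses while the corridor travels along the arc, and then shrinks again. For integers $1\le a_1<a_2\le N/2$, set
$$h_a=\begin{cases}h_{a-1}&\text{if }a_1<a\le a_2,\\ h_{a-1}2^{-1/(\ell_a+1)}&\text{otherwise.}\end{cases}$$
Take $a_2=a_1+\lceil L/(2h_{a_1})\rceil$. Neither $h_{a_1}$ nor $a_2$ depends on $N$. Since $\ell_a\le\sqrt a$,
$$h_a\le h_02^{1-\sqrt a}\quad(a\le a_1),\qquad h_a\le h_{a_1}2^{\sqrt{a_2}-\sqrt a}\quad(a\ge a_2).$$

The first bound gives $\sum_{a=1}^{a_1}h_a\le9h_0$, and $\ell_ah_a\le2h_0$ for $a\le a_1$. It also gives $h_{a_1}\sqrt{a_2}\to0$ as $a_1\to\infty$. By the second bound, both $\sum_{a>a_2}h_a$ and $\max_{a\ge a_1}(\ell_a+41)h_a$ are $O(h_{a_1}\sqrt{a_2})$, uniformly in $N$. Fix $a_1$ so large that
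$$h_{a_1}+\sum_{a>a_2}h_a\le h_0,\qquad(\ell_a+41)h_a\le\omega\quad(a\ge a_1).$$
Then $L/2\le\sum_{a=1}^Nh_a\le L/2+10h_0\le L$. Put $\tau=L/\sum_{a=1}^Nh_a\in[1,2]$, and define
$$P_{a,b}=\Big(\tau\sum_{j=1}^ah_j,\ bh_a\Big),\qquad y_{a,b}=\Psi(P_{a,b}).$$
The *early* rows $a\le a_1$ lie where $\Psi$ is an isometry. The *late* rows $a\ge a_1$ lie in the strip where (1) holds.

**Property 1.** Early halos lie in $B(z,40h_0)$. Late halos have radius at most $\omega$ and are centered on the image of the strip. A ball contained in a safe ball is safe.

**Property 2.** We have $h_{a-1}-h_a\le h_a/(\ell_a+1)$ and $|b|\le\ell_{a-1}\le\ell_a+1$. So each coordinate of $P_{a,b'}-P_{a-1,b}$ is at most $2h_a$ in absolute value. Consecutive rows are both early or both late, and hence $|y_{a,b'}-y_{a-1,b}|\le6h_a$. Finally, $2h_{a-1}\le4h_a$.

**Property 3.** Suppose the halos of $(a,b)$ and $(a',b')$ meet, where $a\le a'$ and both rows are early or both are late. Their centers are within $40h_a$, so $|P_{a,b}-P_{a',b'}|\le80h_a$.

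Fix $(a',b')$. Each row $a$ contains at most $161$ such sites. If $\ell_a\ge400$ and $a'\ge a+200$, then $h_{a+1},\dots,h_{a+200}\ge h_a/2$. The first coordinates would then differ by at least $100h_a$, which is impossible. At most $2\cdot400^2$ rows have $\ell_a<400$.

Thus each halo meets at most an absolute number of halos from the same or earlier rows of its group. Color each group greedily, row by row, with separate colors for the two groups. This uses an absolute number $C_0$ of colors, and each color class has disjoint halos.

**Property 4.** For $a\ge a_2$,
$$\log_2\frac{h_a}{h_N}=\sum_{j=a+1}^N\frac1{\ell_j+1}\ge\frac{N-a}{\sqrt{N-a}+1}\ge\sqrt{N-a}-1.$$
For $a<a_2$, use $h_a\ge h_{a_2}$ and $N-a_2\ge N/2$. Increasing $N$ by one inserts a single middle row, which multiplies the final scale by a factor in $[1/2,1]$. ∎

### A.5 Proof of Lemma 6

Put $n=kM$ and $K=44\cdot5^nK'$, where
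$$K'=8e^k(8n\kappa k^M)^n\sum_{j\ge1}j^{2n+1}2^{-\sqrt{(j-1)/2}}.$$
The series lies between $1$ and $\exp(O(n\log n))$, so $K$ is in the stated range.

Let $t$ be large and write $\delta=\delta_t$. By Property 4, we can choose $N=O(\log^2t)$ with $K\delta\le h_N\le2K\delta$. For a row $a\ge1$, write $j=N-a+1$ and assign it the time window
$$W_a=\big(t/(j+1),\ t/j\big]\cap\mathbb Z.$$
The windows follow one another in the order of the rows, and $W_N$ ends at $t$. For large $t$, each has $|W_a|\ge t/(4j^2)$.

**Step 1: every site has a burst.** Fix a site $(a,b)$ with $a\ge1$. A maximal $11\delta$-separated subset of $B(y_{a,b},h_a/2)$ has at least
$$\Big(\frac{h_a}{22\delta}\Big)^m\ge5^{nm}K'2^{\sqrt{(j-1)/2}}\tag{2}$$
points $w$. The balls $B(w,5\delta)$ are disjoint and lie in $B(y_{a,b},h_a)$.

Discard the balls that contain an initial record of any LLM. If there are $n_0$ initial records, this removes at most $n_0$ balls. By (2), a site with fewer than $2n_0$ balls has bounded $j$ and $h_a=O(\delta)$. By Property 2, it then lies within $O(\delta)$ of $x$, where there are no initial records for large $t$. So every site keeps at least half of its balls.

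A remaining ball *holds a burst* if:

- exactly $n$ of the first $t$ queries fall in $B(w,5\delta)$;
- all $n$ fall in $B(w,\delta)$ and arrive during $W_a$;
- on each of them, every rival's score has noise at most $\Delta/2$.

This event is $\mathcal G_i$-measurable. By a Chernoff bound, a given noise is at most $\Delta/2$ with probability at least
$$1-e^{-\Delta^2/(8\sigma^2)}\ge\frac{\Delta^2}{16\sigma^2}\ge\frac1k.$$
Hence a ball holds a burst with probability at least
$$\binom{|W_a|}{n}\Big(\frac{k^{-M}}{2t\,5^m\kappa}\Big)^n\Big(1-\frac1{2t}\Big)^t\ge\frac12\big(8j^2n5^m\kappa k^M\big)^{-n}.$$
By (2), the number $Y$ of bursts at the site satisfies
$$\mathbb EY\ge\tfrac14K'2^{\sqrt{(j-1)/2}}\big(8j^2n\kappa k^M\big)^{-n}.$$

The multinomial formula shows that the probability of bursts in two given balls is at most $(1-1/(2t))^{-2n}$ times the product of their probabilities. Chebyshev's inequality then gives
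$$\Pr[Y=0]\le1/\mathbb EY+O(n/t).$$
Row $a$ has at most $2j$ sites. Summing over sites and using the definition of $K'$, some site lacks a burst with probability at most $e^{-k}+o(1)\le p+o(1)$.

**Step 2: a crossing avoids all noisy sites.** Condition on $\mathcal G_i$, on the event that every site with $a\ge1$ has a burst. Select one burst per site by a fixed rule. Call the site *closed* if $(y,r)$ is noisy for $i$, for some query $y$ of its burst and some power $r$ of $c$ in $(h_a,17h_a]$. The site $(0,0)$ is never closed.

There are at most $4/\eta$ such powers, and each ball $B(y,r)$ lies in the site's halo. By Lemma 3 and a union bound, any $u$ sites with disjoint halos are all closed with probability at most $(16np/\eta)^u$. By Property 3, Lemma 4 applies with
$$\pi=\min\{1,16np/\eta\}^{1/C_0}.$$
So a crossing with no closed site exists with probability at least $1-72\sqrt\pi$.

**Step 3: LLM $i$ advances along the crossing.** Call $(a,b)$ *covered* once $B(y_{a,b},2h_a)$ holds $k$ records of $i$. The seed covers $(0,0)$ at time zero. We claim that the crossing's site in row $a$ is covered by the end of $W_a$.

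Suppose its predecessor is covered before $W_a$ begins, but the site is not covered when $W_a$ ends. Consider a query $y$ of its burst, at the moment it arrives. The ball $B(y,h_a)$ holds fewer than $k$ records of $i$. By Property 2, $B(y,11h_a)$ holds at least $k$. So the retrieval radius of $i$ lies in $(h_a,17h_a]$, and the retrieved records lie in the halo. Since the site is not closed, their mean noise is at least $-\Delta/2$.

Suppose a rival has already served $k$ queries of this burst. Those records are within $2\delta$ of $y$, and all its records from outside the burst are farther than $4\delta$. It therefore retrieves only burst records, whose mean noise is at most $\Delta/2$. By the comparison, it does not get $y$.

Each rival thus serves at most $k$ of the $kM$ burst queries. LLM $i$ serves at least $k$ of them, which covers the site. This contradiction proves the claim.

At time $t$, the ball $B(x,2h_N)$ therefore holds $k$ records of $i$, so $r_i(x,t)\le3h_N\le6K\delta$. The total failure probability is at most $p+72\sqrt\pi+o(1)$. ∎

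### A.6 Proof of Theorem 1

Put $R_t=6K\delta_t$. Call query $t+1$ a *near error* if it lies in $U$ and goes to a rival $l$ with $r_l(X_{t+1},t)\le R_t$. Call any other misrouted query in $U$ a *far error*.

**Near errors.** Fix $x$ as in Lemma 5. Let $\phi_t(x)$ be the probability that a query at $x$, arriving at time $t+1$, would be a near error. For large $t$, the ball $B(x,R_t)$ is safe and contains no initial record. By the comparison, a near error requires one of the following events.

1. $r_i(x,t)>R_t$. Lemma 6 bounds its probability.
2. One of the first $t$ queries lies within $p\delta_t$ of $x$. This has probability at most $tV(p\delta_t)\le p$.
3. Some pair $(x,r)$, with $r$ a power of $c$ in $(p\delta_t,R_t]$, is noisy for some LLM.

The number of powers in the third event is at most $1+\log_c(6K/p)=Z^{O(1)}$. By Lemma 3, that event has probability at most $Z^{O(1)}p$. Hence
$$\limsup_{t\to\infty}\phi_t(x)\le Z^{O(1)}p^{\Omega(1)}$$
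for all but finitely many $x\in U$. Since $X_{t+1}$ is independent of the log, the reverse Fatou lemma gives the same bound for the long-run share of near errors.

**Far errors.** Choose a compact $D\subseteq U$ with $\mu(U\setminus D)\le p$. Take a maximal $R_T/3$-separated subset of $D$. For large $T$, the balls of radius $R_T/6=K\delta_T$ around its points lie in $U$ and have disjoint interiors. The number of points is therefore at most
$$\frac{\kappa}{V(K\delta_T)}=2T\kappa\Big(\frac5K\Big)^m\le\frac{10T\kappa}K.$$

The balls of radius $R_T/3$ around these points cover $D$. Once an LLM has served $k$ queries in one such ball, its retrieval radius there is at most $R_T$. Since $R_T\le R_t$ for $t\le T$, it makes no further far errors in that ball. So there are at most $10kM\kappa T/K\le pT$ far errors in $D$.

Adding near errors, far errors in $D$ and queries in $U\setminus D$ gives the bound $Z^{O(1)}p^{\Omega(1)}$. This is at most $\varepsilon_k$ for a suitable absolute constant $C$. ∎

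### A.7 Proof of Theorem 2

All records in this proof belong to LLM 1, which serves a query exactly when its estimate is nonnegative. Call a score *top* if it equals $\bar s$, and *bad* if it is below $-(k-1)\bar s$. Let $q_+,q_->0$ be their probabilities. A query that retrieves a bad record goes to LLM 2.

**Sealed intervals.** Call $(y_1,y_2)$ *sealed* if both endpoints are bad records and, when the later one was logged, no other record lay within $(y_2-y_1)/4$ of $[y_1,y_2]$. We show by induction on time that LLM 1 never serves another query in this interval.

Let such a query be at distance $e\le(y_2-y_1)/2$ from the nearer endpoint. Apart from the two endpoints, every record present at sealing is farther than $1.5e$. By induction, every later record lies outside the interval, so it is both younger than that endpoint and no closer. Hence a bad endpoint ranks first, and the query goes to LLM 2.

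Distinct sealed intervals are distinct gaps between consecutive records, so they are disjoint. Their total length $S_t$ is nondecreasing and at most $1$. In particular, $\mathbb ES_t$ converges.

Suppose, for a contradiction, that for some $\theta>0$ and infinitely many $T$, LLM 1 serves at least $8\theta T$ of the first $T$ queries in expectation. We show that $\mathbb ES_t$ then increases by a fixed amount at arbitrarily late times.

**Many cells are ready to be sealed.** Take such a $T$, large, and put $R=k/(\theta T)$. Let $A_t$ be the set of points that, after $t$ queries, would go to LLM 1 and have $k$ records within distance $R$.

In any interval of length $R$, LLM 1 serves at most $k$ queries that lie outside the current set $A_t$. This accounts for at most $\theta T+k$ queries in total. Hence $\sum_{t<T}\mathbb E|A_t|\ge6\theta T$, and some $t\in[\theta T,T)$ has $\mathbb E|A_t|\ge4\theta$. Fix this $t$.

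Cut $(0,1)$ into cells of length $u=1/(\lceil1000/\theta\rceil T)$. Call a cell $J$ *ready* if:

- $|A_t\cap J|\ge\theta u$;
- no record, and neither endpoint of $(0,1)$, is within $200u$ of $J$.

Cells failing the first condition contain at most length $\theta$ of $A_t$. Cells failing the second have total length at most $403u(T+n_0+2)\le\theta$, where $n_0$ counts the initial records. So the expected number of ready cells is at least $2\theta/u$.

**Each ready cell seals an interval with constant probability.** Let $J=[x_0,x_0+u)$ be ready. Consider the event that exactly $k+2$ of the next $T$ queries fall within $2R$ of $J$, and that, in order of arrival:

- the first $k$ lie in $A_t\cap J$ and have top scores;
- the next lies at a point $y_2\in[x_0+30u,x_0+31u)$ and has a bad score;
- the last lies at a point $y_1\in[x_0+10u,x_0+11u)$ and has a bad score.

Given the past, this event has probability at least
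$$\binom T{k+2}(\theta uq_+)^k(uq_-)^2(1-5R)^T\ge\beta,$$
where $\beta>0$ does not depend on $T$.

On this event, LLM 1 serves all $k+2$ queries. Indeed, records farther than $2R$ from $J$ cannot be retrieved at a point of $A_t\cap J$, and adding a top record cannot lower an estimate. So the first $k$ are served. The query $y_2$ retrieves exactly these $k$ records, so it is served. So is $y_1$, because these records are within $11u$ of it, while $y_2$ is at least $19u$ away.

The interval $(y_1,y_2)$ has length between $19u$ and $21u$, and every other record is at least $9u$ from it. It is therefore sealed. Different ready cells give different intervals, so
$$\mathbb ES_{t+T}-\mathbb ES_t\ge\frac{2\theta}u\cdot\beta\cdot19u=38\theta\beta.$$
Since $t\ge\theta T$ is arbitrarily large, this contradicts the convergence of $\mathbb ES_t$. ∎

### A.8 Proof of Corollary 7

An online router chooses before seeing the outcomes, so its expected total score is at most
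$$T\,\mathbb E\max_lf_l(X_1)=T\Big(\alpha v^*-\sum_l\gamma_lb_l^*\Big).$$
Since $\gamma\ge0$, the first claim follows.

By Theorem 1, Algorithm 1 disagrees with the informed router on at most $(\theta+o(1))T$ queries in expectation. Each disagreement loses at most one unit of performance and adds at most one unit of spending to one LLM. ∎

## B Extended Related Work

**Greedy learning.** The persistence of pessimistic errors is the hot stove effect of Denrell and March [9]. Banihashem et al. [10] quantify how often it traps myopic bandit policies, and Slivkins, Xu and Zuo [7] characterize when such traps exist. These failures begin with misleading early data. In Theorem 2, the loss is total in the limit and no finite amount of correct initial data prevents it. Recent work obtains exploration as a by-product of regularization [11] or of fairness constraints [12]. Algorithm 1 has neither.

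**Nearest neighbors.** The study of fixed $k$ with growing data goes back to Cover and Hart [13], and Pestov [14] proves consistency for approximate neighbors. Both treat samples whose locations do not depend on earlier labels. When locations are chosen adaptively, a bisection strategy can sort points by their random marks, as Ben-Eliezer and Yogev [15] show for sampling. Rounding distances and breaking ties by age removes this obstacle in Lemma 3.

**Percolation.** The counting in Lemma 4 comes from Dirr et al. [8]. The idea that a slowly widening region supports percolation, while a strip of fixed width does not, goes back to Grimmett [16]. Our corridor also shrinks in physical scale, and each of its rows is tied to its own window of query arrivals.
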